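# A short proof that the pooling problem is hard with one quality parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** The pooling problem asks for a minimum cost flow in a three-layer network where streams are blended at the pools and must meet quality bounds at the terminals. Haugland proved it NP-hard with one quality parameter, two sources and two terminals. He proved it strongly NP-hard with one quality parameter and either two sources or two terminals, and also, using many quality parameters, when all in-degrees or all out-degrees are at most two. In this work, all these results are derived from one formula for the optimal value of one network. The argument also shows that a single quality parameter suffices in the two degree-bounded cases. Unless P = NP, this answers two questions of Boland, Kalinowski and Rigterink in the negative.

**Keywords** Pooling problem · Network flow · Computational complexity · Maximum cut

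## 1 Introduction

When raw materials of different composition share a tank, every product drawn from the tank receives the same blend. Flow planning under this restriction, with bounds on the composition of the products, is known as the *pooling problem*. Its study goes back to Haverly [8].

Alfaki and Haugland [1] proved the problem strongly NP-hard, using one pool and many quality parameters. Dey and Gupte [3] asked about instances with one quality parameter, and about networks of small degree. In reply, Haugland [6] proved that the problem is

- (a) NP-hard with one quality parameter, two sources and two terminals [6, Theorem 3];
- (b) strongly NP-hard with one quality parameter and two sources, and with one quality parameter and two terminals, even if all pools have in- and out-degree at most six [6, Theorems 4–5, Corollary 1];
- (c) strongly NP-hard with all out-degrees at most two, and with all in-degrees at most two [6, Theorems 6–7].

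The proofs in [6] start from four different problems: packing in two bins, exact cover by 3-sets, and maximum and minimum 2-satisfiability. Part (c) takes two constructions and eight lemmas, and its number of quality parameters grows with the instance. The later overviews [2,9] record the same reductions. Boland et al. [2, Sect. 4, Questions 2–3] ask whether the two cases in (c) are polynomially solvable when there is only one quality parameter.

The current text gives a common proof of (a)–(c). The optimal value of a network built from a family of sets is expressed as a maximum over partitions of the pools (Lemma 1). If the family has one member, this maximum describes packing in two bins. If the family is the edge set of a graph, it is the number of edges plus the size of a maximum cut. Since an edge has two ends, the second choice yields (b) and (c) together, with one quality parameter. No earlier answer to the two questions in [2] is known to the author.

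Several ingredients are due to Haugland [6]. The layout of the network, with a clean and a contaminated source and pairs of restrictive and tolerant terminals, is that of his Theorem 4. Rewarding two kinds of paths through the arc costs is the idea of his Theorem 3, and exchanging sources with terminals is suggested, without proof, for his Theorem 5. What is added here is the formula for the optimal value and its application to cuts, which replace the reductions from exact cover and from both satisfiability problems. The only outside facts used to prove the theorems are the NP-completeness of Problems 2 and 3 below.

Section 2 contains definitions and two elementary observations. The formula and part (a) are proved in Sect. 3, and parts (b) and (c) in Sect. 4. Section 5 concludes.

## 2 Preliminaries

### 2.1 Definitions

The notation follows [6]. An instance has a directed graph with *sources* $S$, *pools* $P$, *terminals* $T$ and arcs $A\subseteq (S\times P)\cup(P\times T)$, and a finite set $K$ of *quality parameters*. Its rational data are arc costs $c_{ij}$, node capacities $b_i$, source qualities $q_s^k$ and upper quality bounds $u_t^k$.

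A *flow* is a vector $x\in\mathbb R_+^A$, with $x_{ij}$ read as zero when $(i,j)\notin A$, such that for all $s\in S$, $p\in P$ and $t\in T$,

$$\sum_{j\in P}x_{sj}\le b_s,\qquad \sum_{i\in S}x_{ip}=\sum_{j\in T}x_{pj}\le b_p,\qquad \sum_{i\in P}x_{it}\le b_t. \tag{1}$$

A pool that carries flow has quality $w_p^k=\sum_{s}q_s^kx_{sp}\big/\sum_{s}x_{sp}$. The quality of any other pool is immaterial, and is set to zero. The flow is *feasible* if

$$\sum_{p\in P}w_p^kx_{pt}\le u_t^k\sum_{p\in P}x_{pt}\qquad t\in T,\ k\in K. \tag{2}$$

**Problem 1** The POOLING PROBLEM: Minimize the cost $\sum_{(i,j)\in A}c_{ij}x_{ij}$ over all feasible flows $x$.

The negative of the cost is called the *profit*. All reductions are to the decision version, which asks whether some feasible flow has at least a given profit.

An instance is *binary* if $|K|=1$ and all source qualities and quality bounds are 0 or 1. The superscript $k$ is then dropped. A source is *clean* if $q_s=0$ and *contaminated* if $q_s=1$. A terminal is *restrictive* if $u_t=0$ and *tolerant* if $u_t=1$.

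### 2.2 Preliminary results

**Proposition 1** *In a binary instance, a flow is feasible if and only if no pool both receives flow from a contaminated source and sends flow to a restrictive terminal.*

*Proof* Every $w_p$ lies in $[0,1]$, and it is positive exactly when $p$ receives flow from a contaminated source. Hence (2) always holds at a tolerant terminal. At a restrictive terminal $t$, it holds exactly when $w_px_{pt}=0$ for all $p$. □

The *reverse* of a binary instance is obtained by reversing all arcs, keeping costs and capacities. Each terminal $t$ becomes a source of quality $1-u_t$, and each source $s$ becomes a terminal with bound $1-q_s$.

**Proposition 2** *A binary instance and its reverse have the same maximum profit.*

*Proof* Reversing a flow preserves (1) and the profit. Contaminated sources become restrictive terminals and vice versa, so the condition in Proposition 1 is preserved too. □

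## 3 Instances with a single quality parameter

Let $V$ be a finite set with positive integer weights $b_v$, let $E$ be a non-empty family of subsets of $V$, and let $d$ be a positive integer. The binary instance $D(V,E,b,d)$ is defined as follows:

- Each $v\in V$ is a pool of capacity $b_v$.
- For $\nu\in\{0,1\}$, there is a source $s_\nu$ of quality $\nu$ and capacity $d|E|$, with an arc to every pool.
- For $e\in E$ and $\nu\in\{0,1\}$, there is a terminal $t_e^\nu$ with quality bound $\nu$ and capacity $d$, with an arc from every pool $v\in e$.
- Arcs leaving $s_1$ and arcs entering a terminal $t_e^0$ have cost $-1$. All other arcs have cost 0.

A pool thus earns profit by taking in contaminated flow or by serving restrictive terminals, and by Proposition 1 it cannot do both. This divides the pools into two classes. For a partition $(V_0,V_1)$ of $V$, where a part may be empty, define

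$$g(V_0,V_1)=\sum_{e\in E}\ \sum_{\nu=0}^1\min\{d,\ b(e\cap V_\nu)\},\qquad\text{where } b(U)=\sum_{v\in U}b_v .$$

**Lemma 1** *Assume that $|E|=1$, or that $b_v\ge d|E|$ for all $v\in V$. Then the maximum profit in $D(V,E,b,d)$ equals the maximum of $g(V_0,V_1)$ over all partitions of $V$.*

*Proof* Let $x$ be a feasible flow, let $V_1$ consist of the pools receiving flow from $s_1$, and let $V_0=V\setminus V_1$. A pool in $V_0$ earns exactly what it sends to restrictive terminals. A pool in $V_1$ sends all its flow to tolerant terminals, by Proposition 1. It earns its inflow from $s_1$, which is at most what it sends. The profit is therefore at most

$$\sum_{e\in E}\ \sum_{\nu=0}^1\ \sum_{v\in e\cap V_\nu}x_{vt_e^\nu}.$$

The innermost sum is at most $d$ by the terminal capacity, and at most $b(e\cap V_\nu)$ by the pool capacities. Hence the profit is at most $g(V_0,V_1)$.

Conversely, let $(V_0,V_1)$ be any partition. For each $e$ and $\nu$, distribute $\min\{d,b(e\cap V_\nu)\}$ units over the paths $(s_\nu,v,t_e^\nu)$ with $v\in e\cap V_\nu$, putting at most $b_v$ on the path through $v$. Each terminal receives at most $d$, and each source supplies at most $d|E|$. Pool $v$ carries at most $|E|\min\{d,b_v\}$, which is at most $b_v$ under either assumption. The flow is feasible by Proposition 1. Every path used has exactly one arc of cost $-1$, so the profit is $g(V_0,V_1)$. □

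The first application is to a family with one member.

**Problem 2** PACKING IN TWO BINS: Can given positive integers $a_1,\dots,a_n$ be divided into two groups, each with sum at most a given positive integer $d$?

Problem 2 contains PARTITION, and is NP-complete [4].

**Theorem 1** *The POOLING PROBLEM is NP-hard for binary instances with $|S|=|T|=2$.*

*Proof* Take $V=\{1,\dots,n\}$, $E=\{V\}$ and $b_v=a_v$. Then $D(V,E,b,d)$ has two sources and two terminals, and

$$g(V_0,V_1)=\min\{d,b(V_0)\}+\min\{d,b(V_1)\}.$$

This reaches $b(V)$ exactly when $b(V_0)\le d$ and $b(V_1)\le d$. By Lemma 1, profit $b(V)$ is attainable if and only if the packing exists. □

This proves (a).

## 4 Degree-bounded instances

The second application is to a family whose members have two elements.

**Problem 3** MAXIMUM CUT: Given a simple graph $G=(V,E)$ and an integer $z$ with $1\le z\le|E|$, is there a partition $(V_0,V_1)$ of $V$ such that at least $z$ edges have one end in each part?

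Problem 3 is NP-complete [5], and remains so for graphs of maximum degree at most three [10]; see also [4, Problem ND16]. The degree restriction is needed only for the number six in the next two theorems.

**Theorem 2** *The POOLING PROBLEM is strongly NP-hard for binary instances with $|S|=2$, all in-degrees at most two, and all pool out-degrees at most six.*

*Proof* Given $G=(V,E)$ of maximum degree at most three, take $d=1$ and $b_v=|E|$ for all $v\in V$. Each edge contributes to $g$ the number of parts that it meets, so

$$g(V_0,V_1)=|E|+\bigl|\{e\in E: e\text{ has one end in each part}\}\bigr|.$$

By Lemma 1, profit at least $|E|+z$ is attainable in $D(V,E,b,1)$ if and only if $(G,z)$ is a yes-instance.

Every pool has the two sources as its in-neighbors, and every terminal has the two ends of its edge. The out-degree of pool $v$ is twice the degree of $v$ in $G$. All data, including the threshold, are integers of absolute value at most $2|E|$, so the hardness is strong. □

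**Theorem 3** *The POOLING PROBLEM is strongly NP-hard for binary instances with $|T|=2$, all out-degrees at most two, and all pool in-degrees at most six.*

*Proof* Reverse the instances of Theorem 2, and apply Proposition 2. □

Since binary instances have $|K|=1$, Theorems 2 and 3 contain (b) and (c). This completes the proof of (a)–(c).

*Remark* The instances used for (b) and (c) in [6] maximize total flow, although the theorems stated there do not require this. The same network covers that objective as well. Deciding whether a cubic graph has an independent set of size $z$ is NP-complete [4, Problem GT20]. For such a graph, take the instance of Theorem 2, lower the capacity of $s_0$ to $3z$ (where $3z\le|E|$ may be assumed), and ask for total flow $|E|+3z$.

An independent set $V_0$ of size $z$ gives such a flow by the routing in Lemma 1. Conversely, such a flow saturates $s_1$, so the set $V_1$ of pools fed by $s_1$ fills every tolerant terminal. Hence $V_1$ meets every edge, and $V_0=V\setminus V_1$ is independent. The other $3z$ units go from $V_0$ to restrictive terminals, at most three from each pool, so $|V_0|\ge z$. Reversal preserves total flow, and therefore Theorems 2 and 3 both hold for this objective.

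## 5 Conclusions and open questions

The hardness results (a)–(c) have a common cause: each pool must choose between accepting contaminated flow and serving restrictive terminals. Lemma 1 gives the value of the best choice, and packing in two bins and maximum cut are two special cases. In particular, unless P = NP, the POOLING PROBLEM with one quality parameter has no polynomial algorithm when all in-degrees are at most two, or when all out-degrees are at most two.

Tractable cases lie close by. The problem is a linear program when every pool has in-degree one or out-degree one [6, Proposition 3], and it is polynomially solvable with one pool and a bounded number of sources [2,7]. No attempt has been made here to minimize the number six in Theorems 2 and 3, and its smallest possible value is left open. Networks in which all in-degrees and all out-degrees are bounded simultaneously are not covered by these theorems.
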